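\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Xb}{\mathbb{X}}
\newcommand{\Yb}{\mathbb{Y}}

\begin{document}
\title{About the arcsine law for block-rescaled empirical covariance matrices: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mordant showed that the spectral distribution of a block-rescaled empirical covariance matrix, with two independent Gaussian blocks of equal size, converges almost surely to an arcsine law when dimension and sample size are asymptotically equal. We give a short proof that relies on no limit theorem for random matrices. A single row of the data is deleted, and the Stieltjes transform of the limit is read off from one rank-one identity. The same identity yields the Kesten--McKay limit that Mordant conjectured for smaller dimensions.
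\end{abstract}

\section*{Introduction}

Split a covariance matrix of size $2p$ into four $p\times p$ blocks and write
\[
\Sigma=\begin{bmatrix}\Sigma_1&\Psi\\ \Psi^\top&\Sigma_2\end{bmatrix},
\qquad
\Sigma_0=\begin{bmatrix}\Sigma_1&0\\ 0&\Sigma_2\end{bmatrix}.
\]
If $\Sigma_0$ is invertible, the block-rescaled matrix $\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$ is similar to $\Sigma\Sigma_0^{-1}$. Its eigenvalues are $1\pm r_i$, where $r_1,\dots,r_p$ are the canonical correlations between the two groups of variables. The dependence coefficients discussed by \citet{M22} are functions of this spectrum, and so are several classical statistics for testing independence \citep{BHXZ22}.

\section{The spectrum for two independent blocks}

\citet{M22} found the limit of the empirical spectrum for independent Gaussian blocks when $2p$ is asymptotic to the sample size, and asked for a proof with less computation. His argument starts from the known limiting law of Fisher matrices. It then evaluates all moments through a contour integral, a multinomial expansion and a summation identity obtained by computer algebra.

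Other routes go through the fact that the nonzero eigenvalues are those of a sum of two independent random projectors \citep{BHPZ14}. One can then invoke the limit theorem of \citet{W80}, or pass to the Jacobi ensemble and its tridiagonal model \citep{K12,KN04,DN09}. One can also combine asymptotic freeness \citep{V91} with a free convolution of Bernoulli laws; see \citet{A21} and, for non-Gaussian data and several blocks, \citet[Theorem~1.9]{BHXZ22}. The last two papers state convergence in probability. Each of these routes rests on a substantial theorem about random matrices.

The closest argument to ours is that of \citet[Section~II-B]{PCH08}, who treat general sums of unitarily invariant matrices by rank-one updates of the resolvent, a method going back to \citet{MP67}. They remove every column of every Haar matrix in turn and estimate the resulting quadratic forms uniformly over the columns. Summing gives a coupled system of equations, for which a uniqueness theorem is quoted.

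We keep the projectors and the rank-one update, but remove \emph{one} vector and condition on it in \emph{two} ways: it is uniform in the range of the projector before the removal, and uniform in the kernel of the projector afterwards. These two descriptions produce the two factors of the equation $zg\cdot(z-2)g=1$ satisfied by the Stieltjes transform $g$ of the arcsine law. No uniform estimate and no fixed-point system is needed. Moreover, $z$ can be taken real, so that positivity of $g$ determines the solution.

Let us fix the notation. The infinite arrays $\Xb$ and $\Yb$ are independent and have independent standard normal entries. Given $p=p(n)$, put $m=n-1$ and let $X$ and $Y$ be their upper left $p\times m$ corners. We only consider $n$ so large that $1\le p<m$; then $X$ and $Y$ have rank $p$ almost surely. Set
\[
\tilde\Sigma_n=\begin{bmatrix}XX^\top&XY^\top\\ YX^\top&YY^\top\end{bmatrix},
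\qquad
\tilde\Sigma_{n,0}=\begin{bmatrix}XX^\top&0\\ 0&YY^\top\end{bmatrix},
\]
and let $\mu_n$ be the empirical distribution of the $2p$ eigenvalues of $\tilde\Sigma_n\tilde\Sigma_{n,0}^{-1}$.

\subsection{Main result}

Informally, \textit{with about as many variables as observations, a typical eigenvalue is distributed like $1+\cos\theta$ for an angle $\theta$ uniform on $(0,\pi)$.} The law $\mu$ of this variable is the arcsine law on $[0,2]$. Its Stieltjes transform is
\begin{equation}\label{eq:arcsine}
\int\frac{\diff\mu(x)}{z-x}=\frac1\pi\int_0^\pi\frac{\diff\theta}{z-1-\cos\theta}=\frac{1}{\sqrt{z(z-2)}},\qquad z>2.
\end{equation}
The precise statement is Theorem~1.1 of \citet{M22}, except that the convergence of $2p/n$ need not be monotone.

\begin{thm}\label{thm:main}
If $2p/n\to1$, then, almost surely, $\mu_n$ converges weakly to the law $\mu$ with density
\[
\frac{1}{\pi\sqrt{x(2-x)}},\qquad 0<x<2.
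\]
\end{thm}

\subsection{Further limiting distributions}

For smaller ratios, \citet[Conjecture~1.2]{M22} predicted a generalised Kesten--McKay law. This limit can be extracted from the general results cited above; compare \citet[Theorem~4]{A21}. We record it because it follows from the same identities as Theorem~\ref{thm:main}.

\begin{prop}\label{prop:KM}
If $2p/n\to c\in(0,1)$ and $\rho=\sqrt{c(2-c)}$, then, almost surely, $\mu_n$ converges weakly to the law with density
\[
f_c(x)=\frac{\sqrt{\rho^2-(x-1)^2}}{\pi c\,x(2-x)},\qquad |x-1|<\rho .
\]
\end{prop}

The map $x\mapsto 2(x-1)/c$ carries this law to the Kesten--McKay law of (possibly non-integer) degree $2/c$.

\subsection{Derivation of the main result}

We need two elementary facts about uniform unit vectors. The first is a standard law of large numbers; a version for columns of Haar matrices is due to \citet{DHLC03}.

\begin{lem}\label{lem:LLN}
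Let $\Pi_n$ be random orthogonal projectors with deterministic ranks $N_n$ such that $\sum_nN_n^{-2}<\infty$, and let $A_n$ be random symmetric matrices of operator norm at most $1$. Suppose that, given $(\Pi_n,A_n)$, the vector $u_n$ is uniform on the unit sphere of the range of $\Pi_n$. Then
\[
\Delta_n:=u_n^\top A_nu_n-\frac{\tr(\Pi_nA_n)}{N_n}\longrightarrow0\qquad\text{almost surely.}
\]
\end{lem}

\begin{proof}
Drop the index and condition on $(\Pi,A)$. On the range of $\Pi$, the quadratic form $v^\top Av-\|v\|^2\tr(\Pi A)/N$ has eigenvalues $\lambda_i\in[-2,2]$ with sum zero. In an orthonormal eigenbasis, represent $u$ as $\xi/\|\xi\|$ with $\xi$ standard normal in $\mathbb{R}^N$. Then $\|\xi\|^2\Delta=\sum_i\lambda_i(\xi_i^2-1)$, and $\|\xi\|$ is independent of $\Delta$. Hence
\[
N^4\,\E\Delta^4\le\E\|\xi\|^8\;\E\Delta^4=\E\Big(\sum_{i=1}^N\lambda_i(\xi_i^2-1)\Big)^4\le CN^2
\]
with an absolute constant $C$, because the summands are independent and centred. Thus $\sum_n\Delta_n^4$ has finite expectation and is almost surely finite.
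\end{proof}

Let $P=X^\top(XX^\top)^{-1}X$ and $Q=Y^\top(YY^\top)^{-1}Y$ be the orthogonal projectors of $\mathbb{R}^m$ onto the row spaces of $X$ and $Y$. Let $P'$ be the orthogonal projector onto the span of the first $p-1$ rows of $X$, and let $x_p^\top$ be the last row. Then
\[
P=P'+uu^\top,\qquad\text{where}\quad u=\frac{(I-P')x_p}{\|(I-P')x_p\|}.
\]

\begin{lem}\label{lem:two}
Given $P'$, the vector $u$ is uniform on the unit sphere of the range of $I-P'$. Given $P$, it is uniform on the unit sphere of the range of $P$.
\end{lem}

\begin{proof}
The first claim holds because $x_p$ is standard normal and independent of $P'$. For the second, note that replacing $X$ by $XO^\top$, with $O$ orthogonal, preserves its law and turns $(P,u)$ into $(OPO^\top,Ou)$. This action of a compact group is transitive on the pairs formed by a rank-$p$ orthogonal projector and a unit vector in its range, so it has only one invariant probability law. Redrawing $u$ uniformly on the unit sphere of the range of $P$ also gives an invariant law, hence the same one.
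\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Stack $X$ on top of $Y$ to form $Z$. Since
\[
\tilde\Sigma_n\tilde\Sigma_{n,0}^{-1}=Z\big(Z^\top\tilde\Sigma_{n,0}^{-1}\big)
\qquad\text{and}\qquad
P+Q=\big(Z^\top\tilde\Sigma_{n,0}^{-1}\big)Z,
\]
these two matrices have the same nonzero eigenvalues, with multiplicities. In particular, $\mu_n$ is supported in $[0,2]$. Fix an integer $z\ge3$ and put
\[
g_n=\int\frac{\diff\mu_n(x)}{z-x}\in(0,1],\qquad G=(zI-P-Q)^{-1},\qquad G'=(zI-P'-Q)^{-1}.
\]
Both $G$ and $G'$ are symmetric with norm at most $1$.

\medskip\noindent\textit{Two traces.}
We have $(P-Q)(zI-P-Q)=(z-1)(P-Q)-(PQ-QP)$. Multiply by $G$ and take traces. The left side gives $\tr(P-Q)=0$, and the antisymmetric matrix $PQ-QP$ contributes nothing, so $\tr(PG)=\tr(QG)$. The sum of these two traces is $z\tr G-m$. Accounting for the zero eigenvalues, we obtain
\begin{equation}\label{eq:traces}
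\tr G=2p\,g_n+\frac{m-2p}{z},\qquad \tr(PG)=p\,(zg_n-1).
\end{equation}

\medskip\noindent\textit{Removing one vector.}
Multiplying the resolvent identity $G-G'=Guu^\top G'$ by $u^\top$ on the left and by $u$ on the right gives
\begin{equation}\label{eq:key}
(1+u^\top Gu)(1-u^\top G'u)=1.
\end{equation}
As $Q$ is independent of $X$, Lemma~\ref{lem:two} remains true if we also condition on $Q$. Lemma~\ref{lem:LLN} therefore applies to $(P,G)$ and to $(I-P',G')$, the ranks $p$ and $m-p+1$ being of order $n$. Almost surely,
\begin{equation}\label{eq:forms}
\begin{aligned}
u^\top Gu&=\frac{\tr(PG)}{p}+o(1),\\
u^\top G'u&=\frac{\tr((I-P')G')}{m-p+1}+o(1)=\frac{\tr G-\tr(PG)}{m-p}+o(1).
\end{aligned}
\end{equation}
The last equality holds because $(I-P')G'-(I-P)G=uu^\top G'-(I-P)Guu^\top G'$ has trace at most $2$ in absolute value.

\medskip\noindent\textit{Conclusion.}
Since $m/p\to2$, substituting \eqref{eq:traces} into \eqref{eq:forms} yields
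\[
1+u^\top Gu=z\,g_n+o(1),\qquad 1-u^\top G'u=(z-2)\,g_n+o(1).
\]
By \eqref{eq:key}, $z(z-2)g_n^2\to1$, and so $g_n\to1/\sqrt{z(z-2)}$. Almost surely, this holds for all integers $z\ge3$ at once. On that event, the Stieltjes transform of any subsequential weak limit of $\mu_n$ agrees with \eqref{eq:arcsine} at these integers. Expanding in powers of $1/z$ shows that this limit has the moments of $\mu$, and hence equals $\mu$, both being supported in $[0,2]$. By compactness, the whole sequence converges to $\mu$.
\end{proof}

\begin{rmk}
The only properties of $Y$ used above are that it has rank $p$ and is independent of $X$. Also, the eigenvalues are $1\pm\cos\theta_i$, where the $\theta_i$ are the principal angles between the two row spaces. These angles are therefore asymptotically uniform on $[0,\pi/2]$. This is the real case of \citet[Corollary~3]{A21}, for which a direct proof was requested in that paper.
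\end{rmk}

\begin{proof}[Proof of Proposition~\ref{prop:KM}]
Equations \eqref{eq:traces}--\eqref{eq:forms} hold unchanged. With $m/p\to2/c$ they give, almost surely,
\[
c\,z(z-2)\,g_n^2+2(1-c)(z-1)\,g_n\longrightarrow2-c.
\]
The left side is strictly increasing in $g_n>0$, so $g_n$ tends to the positive root of the limiting equation. With $w=z-1$, this root is
\[
g=\frac{\sqrt{w^2-\rho^2}-(1-c)w}{c\,(w^2-1)}.
\]
To identify it, use the semicircle integral
\[
h(t):=\frac1\pi\int_{-\rho}^{\rho}\frac{\sqrt{\rho^2-y^2}}{t^2-y^2}\,\diff y=1-\frac{\sqrt{t^2-\rho^2}}{t},\qquad t>\rho.
\]
The total mass of $f_c$ is $h(1)/c=1$. By symmetry in $y=x-1$ and partial fractions,
\[
\int\frac{f_c(x)}{z-x}\,\diff x=\frac{w}{\pi c}\int_{-\rho}^{\rho}\frac{\sqrt{\rho^2-y^2}}{(1-y^2)(w^2-y^2)}\,\diff y=\frac{w\,\big(h(1)-h(w)\big)}{c\,(w^2-1)}=g.
\]
Weak convergence follows as in the previous proof.
\end{proof}

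\end{document}
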